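# Asynchronous Subgradient-Push with One Backlogged Link: How Often May the Link Stall?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents running Asynchronous Subgradient-Push leave their messages in send-buffers and continue computing. If a link cannot keep up, its buffer grows and the delays become unbounded. We determine how much of this the algorithm tolerates. In our model the agents update in lockstep on a fixed strongly connected graph, and the objectives are smooth and strongly convex. One link is a lossless first-in-first-out queue that delivers one message per iteration except when it stalls. The other links have no delay.

If the gap after the $j$-th stall is at least a large constant times $j^2/\log j$, suitable diminishing step-sizes give exact convergence, although the delay at iteration $k$ can be of order $(k\log k)^{1/3}$. This condition is tight up to the constant. Every network has a schedule with gaps of order $j^2/\log j$ under which every common non-increasing step-size sequence fails on almost every scalar quadratic problem with equal curvatures. The same failure occurs when the link is uniformly slower than its sender by a factor $b>1$. On each network this holds for all but countably many $b$, including all but finitely many rational $b$.

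# CHAPTER 1: Introduction

## 1.1 Motivation

Asynchronous methods are fast because agents never wait for the network. In Asynchronous Subgradient-Push, proposed in Assran's thesis [1], each agent copies one message per iteration into a send-buffer and moves on. The thesis establishes exact subsequential convergence in *semi-synchronous* operation, where agents update at the same rate and message delays are bounded. The size of the delay bound does not affect the limit. The thesis also remarks that slow transmissions are harmless unless a buffer overflows [1, Chapter 3].

This suggests that bounded delay could be dropped from the hypotheses if memory were unlimited. We show that it can be relaxed considerably, but only up to a definite point. A push-sum message carries weight, so a growing buffer removes weight from the agents. The weight also returns to them very unevenly, and this unevenness decides whether any step-size works.

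## 1.2 Problem Formulation

A network of $n\ge2$ agents seeks the minimizer $x^\star$ of
$$F(x)=\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
where only agent $i$ has access to $f_i$. Throughout, each $f_i$ is $m$-strongly convex with $M$-Lipschitz gradient.

## 1.3 Related Work

**Push-Sum with Bounded Delays.** Push-Sum was introduced in [9], and Subgradient-Push in [11]. Bounded delays are treated for averaging in [6] and for optimization in [1, 2, 13, 14].

**Unbounded Delays.** The closest result known to us is that of Olshevsky, Paschalidis and Spiridonoff [12]. They prove that Push-Sum averages correctly when intercommunication intervals grow at most like a small multiple of $\log k$. Their asynchronous protocol uses running sums [7], so one successful transmission clears the whole backlog. That does not happen in a queue. For master-worker gradient descent, Zhou et al. [15] show that linearly growing delays are tolerated with step-size $1/(k\log k)$. Theorem 3 shows that the analogous statement for Subgradient-Push is false.

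**Related Techniques.** Scalar equations with growing delay are classical; see de Bruijn [3] and Kato and McLeod [8]. Chapter 4 adapts the non-vanishing Fourier product that Erdős [4] used to find singular Bernoulli convolutions. Our passage from singularity to a power saving follows the subadditivity idea of Garsia [5]. Chapter 3 uses two standard devices: chaining central limit estimates, and removing a forcing term by solving a Poisson equation.

## 1.4 Contributions

All results concern semi-synchronous operation with one buffered link, on an arbitrary strongly connected network.

1. Exact convergence holds for suitable step-sizes if the gaps between stalls are at least $Aj^2/\log j$ with $A$ large (Theorem 1). This allows polynomially growing delays.
2. The order $j^2/\log j$ cannot be lowered, whichever common non-increasing step-size sequence is used (Theorem 2).
3. For all but countably many $b>1$, a regular link that needs $b$ iterations per message also defeats every such sequence. With the usual step-sizes, the iterates can diverge super-exponentially even when all objectives are identical (Theorem 3).

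## 1.5 Overview

Chapter 2 gives the model. Chapter 3 treats a link that stalls rarely, and Chapter 4 a link that is uniformly slow. Chapter 5 discusses limitations.

# CHAPTER 2: System Model

**Notation.** The letters $c,C$ denote positive constants that do not depend on time and may change from line to line. The symbol $\asymp$ means equality up to such constants, and $e_i$ is the $i$-th coordinate vector.

## 2.1 Communication

**Assumption 1** (Communicability). *The graph is static and strongly connected, with a self-loop at every agent. Every agent updates in every iteration. All links deliver immediately, except for one buffered link $u\to v$ with $u\ne v$.*

Let $N_i$ be the out-degree of agent $i$, counting the self-loop. Let $P_{ji}=1/N_i$ if $i\to j$ is a link, and $P_{ji}=0$ otherwise. Deleting the entry of the buffered link gives $Q=P-e_ve_u^\top/N_u$.

The algorithm starts from $y[1]=\mathbf 1$ and an arbitrary $w[1]\in\mathbb R^{n\times d}$. In iteration $k\ge1$, agent $i$ computes
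$$z_i[k]=w_i[k]/y_i[k],\qquad x_i[k]=w_i[k]-\alpha[k]\nabla f_i(z_i[k]).$$
*Message $k$*, the pair $(x_u[k],y_u[k])/N_u$, is appended to the buffer. The link then either delivers its oldest message or *stalls*. If it delivers message $t$, then
$$w[k+1]=Qx[k]+e_v\,x_u[t]^\top/N_u,\qquad y[k+1]=Qy[k]+e_v\,y_u[t]/N_u. \tag{2.1}$$
If it stalls, the last term of each equation is omitted. This is the iteration of [1, Algorithm 7], with the virtual agents replaced by a queue.

## 2.2 Delays

Let $\theta(t)$ be the iteration in which message $t$ is delivered, and let $\tau(t)=\theta(t)-t$ be its delay. Let $s_1<s_2<\cdots$ be the stalls. We assume that there are infinitely many stalls and that every message is delivered.

The delay $\tau(t)$ is the number of stalls before $\theta(t)$. Hence $\tau$ is non-decreasing, and exactly $s_{j+1}-s_j-1$ messages have delay $j$. Conversely, every non-decreasing unbounded sequence of non-negative integers $\tau(t)$ defines a schedule.

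## 2.3 Weights

The agents and the buffer together hold weight $n$. Write
$$a[k]=y_u[k]/N_u,\qquad \underline y[k]=\min_{t\le k}\min_i y_i[t].$$
A shortest path from $v$ never uses the buffered link, and neither does a shortest path to $u$. The second fact shows that $Q$ has spectral radius less than one. The first, together with the self-loops, gives
$$y_i[k+1]\ge y_i[k]/n,\qquad y_i[k+n]\ge n^{-n}y_v[k]. \tag{2.2}$$

Consider a *token* that starts at a uniformly random agent. Whenever it is at an agent, it follows a uniformly random outgoing link. On the buffered link it travels with the current message. Then $y_i[k]/n$ is the probability that the token is at agent $i$ at the start of iteration $k$.

Let $X_0<X_1<\cdots$ be the iterations in which the token enters the buffer. We have
$$a[k]=n\sum_{h\ge0}\mathbb P(X_h=k),\qquad X_h=\theta(X_{h-1})+R_h. \tag{2.3}$$
The *return times* $R_h$ are independent of $X_0$ and are independent copies of a variable $R$ with
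$$\mathbb P(R=t)=[Q^{t-1}]_{uv}/N_u.$$
Both $X_0$ and $R$ have exponential tails. Also $R\ge2$, and the self-loops give $\operatorname{Var}R>0$. Put $\rho=\mathbb ER$.

# CHAPTER 3: A Link That Stalls Rarely

## 3.1 Main Results

**Theorem 1** (Convergence with a Growing Backlog). *Suppose Assumption 1 holds. Let $1/3<\gamma<2/3$ and $0<\eta<\gamma-1/3$. There is a constant $A$, depending only on $\eta$, the graph and the buffered link, with the following property. If*
$$s_{j+1}-s_j\ge A\,j^2/\log j\quad\text{for all large }j, \tag{3.1}$$
*and $\alpha[k]=\alpha_0k^{-\gamma}$ with $\alpha_0>0$, then for every initialization and every agent $i$,*
$$\|z_i[k]-x^\star\|=O\big(k^{-(\gamma-1/3-\eta)}\big).$$

**Remark.** Gaps of order $j^2/\log j$ give $\tau(k)\asymp(k\log k)^{1/3}$. The hypothesis concerns the spacing of the stalls, and not only the size of the delay.

**Definition.** A schedule is *fatal* if the following holds for every positive non-increasing sequence $\alpha[k]$ and every initialization $w[1]\in\mathbb R^n$. For all but countably many $\mu>0$ and almost every $\omega\in\mathbb R^n$, the iterates for the scalar problem
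$$f_i(x)=\tfrac\mu2(x-\omega_i)^2 \tag{3.2}$$
do not all converge to $x^\star$.

**Theorem 2** (Tightness of the Spacing Condition). *For every graph and buffered link satisfying Assumption 1, there is a fatal schedule with $s_{j+1}-s_j\asymp j^2/\log j$.*

**Remark.** The step-sizes may be chosen with full knowledge of the schedule, and may be summable. Knowing bounds $m<M$ on the curvature does not help.

## 3.2 Analysis

After $h$ trips through the buffer, the token's entry time has fluctuated by about $\sqrt h$. Each stall pushes apart the entry times on its two sides. Well-placed stalls can therefore create times that the token reaches only through a large deviation. For a backlog of $B\sqrt{h\log h}$, the probability of this deviation is a negative power of $h$ whose exponent grows with $B$. We show that a small $B$ is harmless and a large $B$ can be fatal.

### 3.2.1 Proof of Theorem 1

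**Lemma 1.1** (Lower Bound on the Weights). *For every $\eta>0$ there is an $A$ such that (3.1) implies $\tau(k)=O((k\log k)^{1/3})$ and $\underline y[k]\ge ck^{-1/3-\eta}$.*

*Proof.* We steer the token towards a given large time $k$. Fix an integer $q\ge2$, to be chosen at the end.

Let $S_t$ be a sum of $t$ independent copies of $R-\rho$. By the central limit theorem there are $c_0\in(0,1)$, depending only on $\operatorname{Var}R$, and an integer $\ell_0\ge32q$ with the following property. For $\ell\ge\ell_0$, every subinterval of $[-2\ell,2\ell]$ of length $\ell/q$ contains $S_{\ell^2}$ with probability at least $2c_0/q$.

*A reference trajectory.* Extend $\tau$ and $\theta$ to real arguments by linear interpolation. Put
$$J=\tau(k),\qquad L=\frac{AJ^2}{5\log J},\qquad G=\frac{L}{3J}=o(J).$$
By (3.1), $\tau$ takes each integer value $j\ge J/2$ on an interval of length at least $L$. Hence
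$$\tau(t')-\tau(t)\le1+(t'-t)/L\qquad\text{if }t\le t'\text{ and }\tau(t)\ge J/2.$$
It follows that $k>JL/3$, which proves the bound on $\tau(k)$. It also follows that $J/2\le\tau(t)\le2J$ whenever $|t-k|\le JL/3$.

Define $r_0=k-\ell_0$ and $r_{h+1}=\theta(r_h)+\rho$, for both positive and negative $h$. As long as the indices have absolute value at most $L/10$, these points lie within $JL/3$ of $k$, and
$$J/2\le r_{h+1}-r_h\le3J,\qquad \tau(r_{h+t})-\tau(r_h)\le1+t/G. \tag{3.3}$$

*One move.* Let $\ell$ be an integer with $\ell_0\le\ell\le G/(100q)$. Suppose that the token enters the buffer at time $r_h+\Delta_0$, where $|\Delta_0|\le4J$. Write its later entry times as $r_{h+t}+\Delta_t$. By (2.3),
$$\Delta_t=\Delta_0+S_t+Z_t,\qquad Z_t=\sum_{i=0}^{t-1}\big(\tau(r_{h+i}+\Delta_i)-\tau(r_{h+i})\big).$$
If $|\Delta_i|\le6J$, then $r_{h+i}+\Delta_i$ lies between $r_{h+i-12}$ and $r_{h+i+12}$. Suppose this holds for all $i<t$, where $t\le\ell^2$. Monotonicity of $\tau$, telescoping and (3.3) then give
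$$|Z_t|\le12(1+t/G)\le\ell/(2q)\le J.$$
By induction, this bound holds up to $t=\ell^2$ on the event $\max_{t\le\ell^2}|S_t|\le J$. By Kolmogorov's inequality, that event fails with probability $O(G^2/J^2)$, which is below $c_0/q$ for large $k$.

Now require $S_{\ell^2}$ to be within $\ell/(2q)$ of the point of $[-\ell,\ell]$ nearest to $-\Delta_0$. With probability at least $c_0/q$, we obtain
$$|\Delta_{\ell^2}|\le(|\Delta_0|-\ell)_++\ell/q. \tag{3.4}$$
We call this a successful move at scale $\ell$.

*Chaining the moves.* Let $\ell_*=\ell_0q^{n_1}$ be the largest number of this form not exceeding $G/(100q)$. Make $n_2=\lceil8J/\ell_*\rceil$ moves at scale $\ell_*$. If they succeed, the deviation falls from at most $4J$ to at most $\ell_*$. Then make one move at each of the $n_1$ scales $\ell_*,\ell_*/q,\dots,\ell_0q$. If these succeed, the deviation is at most $\ell_0$. The moves use a fixed number $H\le11J\ell_*\le L/50$ of entries, so (3.3) applies throughout if we start at index $-H$.

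Wherever the token is at time $\lfloor r_{-H}\rfloor$, it is at an agent within $2J$ iterations. It then enters the buffer within $n$ iterations with probability at least $n^{-n}$. Such an entry is within $4J$ of $r_{-H}$. By the strong Markov property, the token therefore enters the buffer during $[k-2\ell_0,k]$ with probability at least $n^{-n}(c_0/q)^{n_1+n_2}$. Using (2.2),
$$a[k]\ge c\,(c_0/q)^{n_1+n_2},\qquad n_1\le\frac{\log J}{\log q},\qquad n_2\le\frac{13500\,q^2\log J}{A}.$$
Choose first $q$ and then $A$ so large that $a[k]\ge cJ^{-1-\eta}$. The bound on $J$ gives $a[k]\ge ck^{-1/3-\eta}$.

Eventually no two consecutive iterations are stalls. Hence $y_v[k]$ satisfies the same bound, and (2.2) extends it to all agents. ∎

*Proof of Theorem 1.* Let $g$ be the matrix with rows $g_i=\nabla f_i(x^\star)$, and set
$$\xi=-(I-Q)^{-1}g,\qquad \chi=Q\xi=\xi+g.$$
We have $\mathbf 1^\top(I-Q)=e_u^\top/N_u$ and $\mathbf 1^\top g=0$, so $\xi_u=0$. Define
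$$\tilde w_i[k]=w_i[k]-y_i[k]x^\star-\alpha[k-1]\chi_i,\qquad \tilde x_i[k]=x_i[k]-y_i[k]x^\star-\alpha[k]\xi_i.$$
Because $\xi_u=0$, the correction never enters the buffer. Thus $\tilde w$ and $\tilde x$ satisfy (2.1) exactly, whatever the schedule. Put
$$E[k]=\max_i\frac{\|\tilde x_i[k]\|}{y_i[k]},\qquad \hat E[k]=\max_{k-1-\tau(k)\le t<k}E[t].$$
The update (2.1) forms convex combinations of ratios, so $\|\tilde w_i[k]\|/y_i[k]\le\hat E[k]$.

In the new variables,
$$\tilde x_i[k]=\tilde w_i[k]-\alpha[k]\big(\nabla f_i(z_i[k])-g_i\big)+(\alpha[k-1]-\alpha[k])\chi_i,$$
$$z_i[k]-x^\star=\big(\tilde w_i[k]+\alpha[k-1]\chi_i\big)/y_i[k]. \tag{3.5}$$
Let $\kappa=\gamma-1/3-\eta$ and $\beta=\alpha[k]/y_i[k]$. Lemma 1.1 gives $\alpha[k]/n\le\beta\le Ck^{-\kappa}$. For large $k$ we have $\beta\le1/M$, so the map $x\mapsto x-\beta\nabla f_i(x)$ is $(1-m\beta)$-Lipschitz. Compare its values at $x^\star+\tilde w_i[k]/y_i[k]$ and at $x^\star$. This gives
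$$\frac{\|\tilde x_i[k]\|}{y_i[k]}\le(1-m\beta)\hat E[k]+C\beta\Big(\beta+\frac1k\Big)\le(1-m\beta)\hat E[k]+m\beta\,\epsilon[k],$$
where $\epsilon[k]=Ck^{-\kappa}$. In particular, $E$ is bounded.

For large $K$ and $K\le k\le2K$, it follows that
$$(E[k]-\epsilon[K])_+\le\big(1-m\alpha[2K]/n\big)\,(\hat E[k]-\epsilon[K])_+.$$
We gain this factor once every $\tau(2K)+1$ iterations. For $3K/2\le k\le2K$, therefore,
$$E[k]\le\epsilon[K]+C\exp\big(-cK^{1-\gamma}/(K\log K)^{1/3}\big).$$
Since $\gamma<2/3$, we obtain $E[k]=O(k^{-\kappa})$. Equation (3.5) completes the proof. ∎

### 3.2.2 Proof of Theorem 2

**Lemma 2.1** (Summable Weights Are Fatal). *Every schedule with $\sum_k\underline y[k]<\infty$ is fatal.*

*Proof.* We first show that the weights can reach new lows, up to constants, only at stalls. Let $\nu>0$ satisfy $P\nu=\nu$ and $\nu_u=N_u$, so that $Q\nu=\nu-e_v$. Suppose that $y[k]\ge\lambda\nu$ and that every buffered message has weight at least $\lambda$. A delivery preserves both properties. A stall preserves them with $\lambda$ replaced by $\min\{\lambda,y_v[k+1]/\nu_v\}$. Consequently
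$$\frac{\alpha[k]}{\underline y[k]}\le C\max\Big\{\alpha[k],\ \max_{s_j<k}\frac{\alpha[k]}{y_v[s_j+1]}\Big\}. \tag{3.6}$$

*Case 1: $\alpha[k]/\underline y[k]$ does not tend to zero.* For problem (3.2), the quantity $\sum_iQ_{vi}\nabla f_i(x^\star)$ is a linear form in $\omega$. Its coefficient of $\omega_u$ is positive, because $Q_{vu}=0<Q_{vv}$. Take any $\omega$ at which the form is non-zero, and suppose that all iterates converge to $x^\star$. At a stall $k$,
$$\frac{\alpha[k]}{y_v[k+1]}\sum_iQ_{vi}\nabla f_i(z_i[k])=\sum_i\frac{Q_{vi}y_i[k]}{y_v[k+1]}\,z_i[k]-z_v[k+1].$$
The sum on the right is a convex combination, so the right side tends to zero. Hence $\alpha[s_j]/y_v[s_j+1]\to0$.

Since $\alpha$ is non-increasing, the right side of (3.6) is bounded. Thus $\alpha$ is summable, and in particular tends to zero. In (3.6), the terms with large $j$ are uniformly small, and each remaining term tends to zero. This contradicts the case assumption.

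*Case 2: $\alpha[k]/\underline y[k]\to0$.* Then $\alpha$ is summable. Let $\zeta_i[k]$ be the iterates for $\omega=0$ and $w[1]=\mathbf 1$. They are polynomials in $\mu$, which we now allow to be complex.

Fix $B>0$ and consider the closed disc $|\mu-B|\le B$. A gradient step multiplies a ratio by $1-\mu\alpha[k]/y_i[k]$. This factor has modulus at most one on the disc once $\alpha[k]/y_i[k]\le1/B$. The ratios held by the agents and the buffered messages are therefore bounded on the disc, uniformly in time.

The total numerator held by the agents and the buffer is
$$W_k(\mu)=n-\mu\sum_{t<k}\alpha[t]\sum_i\zeta_i[t].$$
It converges uniformly on the disc. The limit $W$ is continuous there and holomorphic in the interior, and $W(0)=n$. Taking $B=1,2,\dots$, we see that $W$ has only countably many positive zeros.

If all $\zeta_i[k]$ tend to zero, so do the buffered ratios, because every message is eventually delivered. The total weight is $n$, so this forces $W(\mu)=0$. Hence $\zeta[k]\not\to0$ for all but countably many $\mu>0$.

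Fix such a $\mu$ and any initialization. Replacing $\omega$ by $\omega+t\mathbf 1$ changes the error $z_i[k]-x^\star$ by $-t\zeta_i[k]$. Each line parallel to $\mathbf 1$ therefore contains at most one $\omega$ for which all errors tend to zero. By Fubini's theorem, these $\omega$ form a null set. ∎

*Proof of Theorem 2.* Choose $\sigma>0$ such that $\mathbb Ee^{\lambda(R-\rho)}\le e^{\sigma\lambda^2}$ for all small $|\lambda|$. Put $B=10+2\sigma\rho$ and
$$\tau_h=\big\lfloor B\sqrt{h\log h}\big\rfloor,\qquad r_1=1,\qquad r_{h+1}=r_h+\tau_h+\rho.$$
Let *cell $h$* consist of the positive integers whose nearest point of this sequence is $r_h$, with ties going to the smaller index. Define the schedule by $\tau(k)=\tau_h$ on cell $h$.

For large $j$, there are $\asymp j/\log j$ indices $h$ with $\tau_h=j$, and each of their cells has $\asymp j$ elements. Hence $s_{j+1}-s_j\asymp j^2/\log j$.

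Let $D(k)=\min_h|k-r_h|$. If $X_l$ lies in cell $h$, then
$$D(X_{l+1})\le|X_{l+1}-r_{h+1}|=|(X_l-r_h)+(R_{l+1}-\rho)|.$$
Also $D(X_0)\le X_0$. By induction, uniformly in small $\lambda>0$,
$$\mathbb E\cosh(\lambda D(X_l))\le Ce^{\sigma\lambda^2l}.$$

Cell $h$ has diameter at most $\tau_h+\rho$, and entries in it are at least $\tau_h+2$ apart. Since $\rho\ge2$, each cell contains at most $1+\rho/2\le\rho$ entries.

Let $k_H$ be the last integer of cell $H$. Then $D(k_H)\ge\tau_H/2$, and $X_l=k_H$ is possible only for $l<\rho H$. Apply Markov's inequality in (2.3) with $\lambda=\sqrt{(\log H)/H}$. This gives
$$a[k_H]\le CH\exp\big(\sigma\rho H\lambda^2-\lambda\tau_H/2\big)\le CH^{1+\sigma\rho-B/2}=CH^{-4}.$$
For large $H$ we have $k_{H+1}\le H^2$. Thus $\underline y[k]=O(k^{-2})$, and Lemma 2.1 applies. ∎

# CHAPTER 4: A Uniformly Slow Link

## 4.1 Formulation

The schedule of Theorem 2 is tailored to the network. We now consider a link that simply needs $b>1$ iterations per message:
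$$\theta(k)=\lceil bk\rceil. \tag{4.1}$$
Write $\psi(t)=e^{2\pi\mathrm it}$ and $\varphi(t)=\mathbb E\psi(tR)$.

**Assumption 2** (Non-Resonance). *The number $b>1$ is rational or transcendental, and $\varphi(b^{-l})\ne0$ for every integer $l\ge1$.*

**Remark.** The function $\varphi$ is analytic with $\varphi(0)=1$, so it has finitely many zeros in $[0,1]$. Assumption 2 therefore excludes only countably many $b$. It excludes only finitely many rational $b$, since a number in $(0,1)$ is the $l$-th power of a rational for only finitely many $l$. On the directed ring, $\varphi=(\psi/(2-\psi))^n$ has no zeros, so every rational $b>1$ is allowed.

## 4.2 Main Results

**Theorem 3** (Failure over a Uniformly Slow Link). *Suppose Assumptions 1 and 2 hold, and the schedule is (4.1). There is a $\delta\in(0,1)$, depending on the graph, the link and $b$, such that the following hold.*

1. *We have $\underline y[k]=O(k^{-1-\delta})$, and the schedule is fatal.*
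2. *Let $\alpha$ be non-increasing with $\alpha[k]\ge ck^{-1-\delta/2}$. Let every $f_i(x)$ equal $\mu x^2/2$, and let $w[1]=\mathbf 1$. Then, for almost every $\mu>0$,*
$$|z_v[k]|\ge k^{\delta k/3}\qquad\text{for all large }k.$$

**Remark.** Part 2 covers constant step-sizes, $k^{-\gamma}$ with $0<\gamma\le1$, and $1/(k\log(k+1))$. For these, both the boundedness and the subsequential convergence stated in [1] are lost.

**Remark.** Counting trips through the buffer shows only that the weights are $O(1/k)$ on average. That bound is not summable, and it leaves room for the step-size $1/(k\log k)$. The decisive extra factor $k^{-\delta}$ comes from the fact that deliveries occur at integer times.

## 4.3 Analysis

After $h$ trips, the token's entry time ranges over an interval of length about $b^h$. We show that it concentrates on a much smaller set, so that most times receive far less than their share of weight.

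### 4.3.1 Preliminaries

Let $\mathbb P_j$ and $\mathbb E_j$ refer to the chain (2.3) started from $X_0=j\ge1$. With $\{\cdot\}$ denoting the fractional part,
$$X_h=bX_{h-1}+U_h+R_h,\qquad U_h=\{-bX_{h-1}\}.$$
Let $U'_1,U'_2,\dots$ be independent of each other and of the return times. They are uniform on $\{0,1/q,\dots,(q-1)/q\}$ if $b=p/q$ in lowest terms, and uniform on $[0,1)$ if $b$ is transcendental.

We use Weyl's theorem in the following form [10]. Suppose that $1,b_1,\dots,b_\ell$ are rationally independent, and that $f$ is a bounded, almost everywhere continuous function on the $\ell$-torus. Then the average of $f(jb_1,\dots,jb_\ell)$ over $T$ consecutive integers $j$ tends to $\int f$ as $T\to\infty$, uniformly in the starting integer.

**Lemma 3.1** (Equidistribution of the Rounding Errors). *Fix $\ell$ and a bounded continuous function $\Phi$. The average of $\mathbb E_j\Phi(U_1,\dots,U_\ell,R_1,\dots,R_\ell)$ over $T$ consecutive integers $j$ tends to $\mathbb E\Phi(U'_1,\dots,U'_\ell,R_1,\dots,R_\ell)$ as $T\to\infty$, uniformly in the starting integer.*

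*Proof.* By dominated convergence we may fix $R_1,\dots,R_\ell$.

Let $b=p/q$. By induction, two starting points $j\equiv j'\pmod{q^h}$ have the same first $h$ rounding errors, and their values of $X_h$ differ by $b^h(j-j')$. Their next rounding errors agree exactly when $q$ divides this difference, that is, when $j\equiv j'\pmod{q^{h+1}}$. Hence $j\bmod q^\ell\mapsto(U_1,\dots,U_\ell)$ is a bijection onto the $q^\ell$ possible values.

Let $b$ be transcendental. We have
$$U_h=\Big\{-b^hj-\sum_{l<h}b^{h-l}(U_l+R_l)\Big\}.$$
Thus $(U_1,\dots,U_\ell)$ is obtained from $(bj,\dots,b^\ell j)\bmod1$ by reflecting each coordinate and translating it by a function of the earlier ones. This map preserves Lebesgue measure and is continuous almost everywhere. Weyl's theorem applies. ∎

Call a set of positive integers *$\eta$-sparse* if it occupies at most a fraction $\eta$ of every sufficiently long interval of integers.

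**Lemma 3.2** (Concentration on a Sparse Set). *For every $\eta\in(0,1)$ there are an integer $\ell$ and $\eta$-sparse sets $\mathcal S,\mathcal B$ such that $\mathbb P_j(X_\ell\notin\mathcal S)\le\eta$ for all $j\notin\mathcal B$.*

*Proof.* Let $\Psi(k)=\ell^{-1}\sum_{i=1}^\ell\psi(k/b^i)$. Each $X_h$ is an integer, so
$$\Psi(X_\ell)=\frac1\ell\sum_{h=0}^{\ell-1}\psi\Big(\sum_{l=1}^{\ell-h}b^{-l}(U_{h+l}+R_{h+l})\Big). \tag{4.2}$$
Replace $U$ by $U'$ on the right side. Extending the inner sums to infinity changes the result by $O(1/\ell)$ in $L^1$. By the ergodic theorem for independent, identically distributed sequences, it then converges in $L^1$ to
$$\kappa=\prod_{l\ge1}\varphi(b^{-l})\,\mathbb E\psi(b^{-l}U'_1).$$
For $0<t<1$, the quantity $\mathbb E\psi(tU'_1)$ is a non-zero multiple of $\psi(t)-1$. By Assumption 2, therefore, no factor of the product vanishes. The factors are $1+O(b^{-l})$, so $\kappa\ne0$.

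Take $\ell>4/(\eta|\kappa|^2)$ so large that (4.2), with $U'$ in place of $U$, is at $L^1$ distance less than $\eta^2|\kappa|/2$ from $\kappa$. Set
$$\mathcal S=\{k:|\Psi(k)|\ge|\kappa|/2\},\qquad \mathcal B=\{j:\mathbb P_j(X_\ell\notin\mathcal S)>\eta\}.$$
The frequencies $b^{-i}$ are distinct modulo one. Hence the average of $|\Psi|^2$ over long intervals tends uniformly to $1/\ell$, and $\mathcal S$ is $\eta$-sparse.

For $j\in\mathcal B$ we have $\mathbb E_j|\Psi(X_\ell)-\kappa|\ge\eta|\kappa|/2$. By (4.2) and Lemma 3.1, $\mathcal B$ is also $\eta$-sparse. ∎

**Lemma 3.3** (Upper Bound on the Weights). *There is a $\delta\in(0,1)$ such that*
$$\sum_{k\le K}\sqrt{y_v[k]}\le CK^{(1-\delta)/2}.$$

*Proof.* Define
$$\Gamma_h=\sup_j\ b^{-h/2}\sum_k\sqrt{\mathbb P_j(X_h=k)}.$$
The Markov property and subadditivity of the square root give $\Gamma_{h+h'}\le\Gamma_h\Gamma_{h'}$. We show that some $\Gamma_h$ is less than one.

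The variable $V_h=X_h/b^h-j$ lies between $0$ and $\sum_{l\ge1}b^{-l}(1+R_l)$. Its fourth moment is thus bounded uniformly in $h$ and $j$. Suppose that a set $\mathcal A$ has at most $\lambda b^h$ elements in every interval of length $b^h$. For any event $\mathcal E$, two applications of the Cauchy–Schwarz inequality give
$$\begin{aligned}\sum_{k\in\mathcal A}\sqrt{\mathbb P_j(X_h=k,\ \mathcal E)}&\le\Big(\mathbb E_j\big[(1+V_h^2)\mathbf 1_{\mathcal E}\big]\sum_{k\in\mathcal A}\frac1{1+(k/b^h-j)^2}\Big)^{1/2}\\&\le C\,\mathbb P_j(\mathcal E)^{1/4}\lambda^{1/2}b^{h/2}.\end{aligned} \tag{4.3}$$
Here $C$ depends only on $b$ and the law of $R$. We may always take $\lambda=2$, so $\sup_h\Gamma_h<\infty$. For an $\eta$-sparse set and large $h$, we may take $\lambda=2\eta$.

Take $\ell,\mathcal S,\mathcal B$ from Lemma 3.2, and let $h$ be large. Split the paths contributing to $\Gamma_{h+\ell}$ into three classes.

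- Paths with $X_{h+\ell}\in\mathcal S$ contribute at most $C\sqrt\eta$, by (4.3).
- Paths with $X_h\in\mathcal B$ contribute at most $C\sqrt\eta\,\Gamma_\ell$, by (4.3) at step $h$ and the Markov property.
- The remaining paths have probability at most $\eta$, so they contribute at most $C\eta^{1/4}$.

Thus $\Gamma_{h+\ell}\le C\eta^{1/4}$ with $C$ independent of $\eta$. For small $\eta$ this is less than one. Submultiplicativity now gives $\Gamma_h\le Cb^{-\delta h/2}$ for some $\delta\in(0,1)$.

Finally, $X_h\ge b^h$, and $X_0$ has exponential tails. By (2.3),
$$\sum_{k\le K}\sqrt{a[k]}\le\sqrt n\sum_j\sqrt{\mathbb P(X_0=j)}\sum_{h\le\log_bK}b^{h/2}\Gamma_h\le CK^{(1-\delta)/2}.$$
By (2.2), $y_v[k]\le Ca[k+n]$, and the lemma follows. ∎

### 4.3.2 Proof of Theorem 3

*Part 1.* Lemma 3.3 gives $K\sqrt{\underline y[K]}\le CK^{(1-\delta)/2}$. Hence $\underline y[K]=O(K^{-1-\delta})$, and Lemma 2.1 applies.

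*Part 2.* Fix a large $K$, and regard $p(\mu)=w_v[K+1]$ as a polynomial in $\mu$. We show that its leading coefficient is large and that most of its roots are close to zero.

Put $\beta_k=\alpha[k]/y_i[k]$ if the token is at agent $i$ at the start of iteration $k$, and $\beta_k=0$ if it is in the buffer. Let $\mathcal E$ be the event that it is at $v$ at the start of iteration $K+1$. Expanding (2.1) over paths gives
$$p(\mu)=n\,\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{k\le K}(1-\mu\beta_k)\Big].$$
Let $\hat\beta_k=\alpha[k]/y_v[k]$, and let $\Lambda$ be the coefficient of $(-\mu)^K$. Every path contributes non-negatively to $\Lambda$. The path that stays at $v$ gives
$$\Lambda\ge n^{-K}\prod_{k\le K}\hat\beta_k.$$

Put $T=K^{\delta/2}$. By Lemma 3.3 and the inequality $\log(1+t)\le\sqrt t$,
$$\sum_{k\le K}\log(1+T/\hat\beta_k)\le\sqrt{T/\alpha[K]}\,\sum_{k\le K}\sqrt{y_v[k]}\le CK.$$
Therefore
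$$T^K\le\prod_{k\le K}(T+\hat\beta_k)\le C^K\Lambda. \tag{4.4}$$

By (2.2) and the monotonicity of $\alpha$, we have $\beta_k\le n^n\hat\beta_{k-n}$ for $k>n$. For $k\le n$ we have $\beta_k\le C$. Hence the reversed polynomial $p^*(t)=t^Kp(1/t)$ satisfies
$$\max_{|t|=T}|p^*(t)|\le C^K\prod_{k\le K}(T+\hat\beta_k)\le C^K\Lambda=C^K|p^*(0)|.$$

Fix $\mu_0\in(0,1)$. Let $K'$ be the number of roots of $p$ of modulus at least $\mu_0/2$, counted with multiplicity. Their reciprocals are zeros of $p^*$ in $|t|\le2/\mu_0$. Jensen's formula gives $K'\log(T\mu_0/2)\le CK$, so $K'=O(K/\log K)$.

Suppose that $\mu\ge\mu_0$ is at distance at least $K^{-3}$ from every root of $p$. Factoring $p$ and using (4.4),
$$|p(\mu)|\ge\Lambda\,(\mu_0/2)^K K^{-3K'}\ge(cK^{\delta/2})^K.$$
The excluded values of $\mu$ have measure at most $2K^{-2}$. By the Borel–Cantelli lemma, almost every $\mu\ge\mu_0$ satisfies this bound for all large $K$. Since $|z_v[K+1]|\ge|p(\mu)|/n$ and $\mu_0$ is arbitrary, the theorem follows. ∎

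# CHAPTER 5: Summary and Extensions to Future Work

For semi-synchronous operation with one buffered link, the bounded-delay hypothesis of [1] can be replaced by the spacing condition (3.1). For common non-increasing step-sizes, only the constant in that condition can be improved. Under Assumption 2, a link that is slower than its sender by a fixed factor is fatal, however close the factor is to one. This is so even if the network is strongly connected without that link.

The negative results depend on messages being queued separately. Summing the waiting messages into one, as running-sum protocols effectively do [7, 13], keeps the delays bounded for both of our fatal schedules.

Several questions remain. We have not identified the best constant in (3.1) or estimated $\delta$, and Theorem 3 does not cover irrational algebraic $b$. Theorem 2 rules out convergence of the whole sequence of iterates, but not of subsequences. We also leave open several backlogged links with different speeds, and step-sizes that are agent-dependent or non-monotone.
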